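# Optimal Ordered Tree Patterns in Shallow Data: A Subexponential Algorithm and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one can find a tree pattern of unrestricted size that exactly optimizes a statistical measure, such as the entropy or the classification error, on a database of labeled trees with $N$ nodes and height $h$. Enumeration may visit $2^{\Omega(N)}$ patterns. For ordered patterns that preserve the parent relation, we give an algorithm with running time $2^{O(\sqrt{N(h+\log N)})}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for $2\le h\le N/\log^4N$. For ordered patterns that preserve only the ancestor relation, we obtain time $2^{O(\sqrt{N\log N})}$ at every height, which is again optimal under ETH. For unordered patterns over an unbounded alphabet, ETH excludes time $2^{o(N)}$ already at height three.

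## 1 Introduction

Web pages and XML documents are naturally viewed as labeled ordered trees. A basic mining task is to find a substructure that distinguishes one class of such documents from another. Abe, Kawasoe, Asai, Arimura and Arikawa [1] formulated this task as *optimized pattern discovery*: among all tree patterns, find one whose presence or absence splits the database with the least impurity.

They proved two complementary results. Patterns with at most $k$ nodes can be optimized in time $O(k^{k+1}b^kN)$ on a database with $N$ nodes and maximum branching $b$. Without a bound on the pattern size, maximizing the agreement is NP-hard even to approximate. This leaves open whether the unrestricted problem needs exhaustive search. Such a search is exponential in $N$, since a single star with distinct labels already contains more than $2^{N-1}$ patterns.

In this paper, we show that the order of siblings makes exhaustive search unnecessary on data of height $o(N)$. We also determine how much can be saved, assuming ETH and excluding only heights within a polylogarithmic factor of $N$.

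### 1.1 Main Results

We consider three standard pattern classes: the *induced* ordered patterns of [1,4], the *embedded* ordered patterns of [9,17], and *unordered* patterns. The algorithms below allow any alphabet, any branching and any pattern size.

| Patterns | Running time | Excluded by ETH | Lower bound holds for |
|---|---|---|---|
| Induced | $2^{O(\sqrt{N(h+\log N)})}$ | $2^{o(\sqrt{N(h+\log N)})}$ | $2\le h\le N/\log^4N$, fixed alphabet |
| Embedded | $2^{O(\sqrt{N\log N})}$ | $2^{o(\sqrt{N\log N})}$ | $h=2$, fixed alphabet |
| Unordered | $2^{O(N)}$ | $2^{o(N)}$ | $h=3$, unbounded alphabet |

The first two upper bounds are Theorems 2 and 3, and the third is plain enumeration. The lower bounds are Theorem 4. They hold for deciding whether the optimal cost is zero, and therefore for approximation within any multiplicative factor.

Both terms in $h+\log N$ are necessary, for different reasons.

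- A position in a list of siblings can store $\Theta(\log N)$ bits about the pattern read so far. We show how to use it as a stack with constant overhead in length.
- A pattern can be placed at $\Theta(h)$ depths of one document. We show how each placement can test a different constraint while all placements share the same nodes.

The first construction also shows that, under ETH, a longest common subsequence of many strings of total length $N$ over a fixed alphabet cannot be found in time $2^{o(\sqrt{N\log N})}$. This bound is tight (Corollary 1).

For completeness, we also settle the dependence on $k$ for fixed branching $b\ge2$. Under the Strong Exponential Time Hypothesis (SETH), the best base of the exponential is exactly $b^b/(b-1)^{b-1}$ (Theorem 1).

### 1.2 Organization

Section 2 gives definitions. Section 3 describes the algorithms, and Section 4 analyzes the complexity for bounded and unbounded pattern size. Section 5 proves the lower bounds for unbounded size. Section 6 concludes.

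### 1.3 Related Works

The closest work is [1]. Its algorithm enumerates patterns by the rightmost expansion of [4,17] and prunes by convexity. Hirao et al. [6] apply branch and bound to subsequence patterns, which correspond to trees of height two. Learning such patterns properly is hard unless RP = NP [3]. Komoto, Kurita and Ono [11] recently studied the enumeration of maximal and closed frequent trees of bounded height. We know of no earlier subexponential worst-case bound for optimal tree patterns.

Merging patterns with equal occurrence information is an old idea. It underlies the subset construction, subsequence automata [5] and CloSpan [16]. For strings, the upper bound $2^{O(\sqrt{N\log N})}$ follows by combining two textbook algorithms. Our contribution on the algorithmic side is to bound the number of states for trees.

The longest common subsequence problem for many strings is NP-hard [12]. It is W[1]-hard in the number of strings over a fixed alphabet [14], and it has SETH-based lower bounds for a fixed number of strings [2]. Our bound needs $O(n/\log n)$ strings of length $O(n)$ to encode $n$ variables. We use the familiar device of forcing a choice by listing letters in opposite orders. Saving a logarithmic factor in the number of constraints has a precedent in integer programming [10], where it is achieved with detecting matrices.

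## 2 Preliminaries

### 2.1 Optimized Pattern Discovery

A *database* is a list of document trees, each marked positive or negative. A pattern $T$ splits it into the documents in which $T$ occurs and the rest. If these parts have $m_1$ and $m_0$ documents, of which $p_1$ and $p_0$ are positive, the *cost* of $T$ is
$$\Psi(T)=m_1\,\psi(p_1/m_1)+m_0\,\psi(p_0/m_0).$$
An empty part contributes zero. We assume only that $\psi(0)=\psi(1)=0$, that $\psi>0$ on $(0,1)$, and that two costs can be compared in polynomial time. The classification error, the entropy and the Gini index all qualify.

**Optimized Pattern Discovery Problem.** Given a database, and optionally a bound $k$ on the number of pattern nodes, find a pattern of minimum cost.

The empty pattern occurs everywhere. It has the same cost as a pattern that occurs nowhere, so we need only consider patterns of size at most $N$ whose labels appear in the database.

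A pattern is *consistent* if it occurs in all positive documents and no negative ones. Each of our reductions tacitly adds a negative document consisting of one node, labeled like the root of a positive document. No pattern then occurs in exactly the negative documents. Hence the optimal cost is zero if and only if a consistent pattern exists.

### 2.2 Labeled Ordered Trees

We regard the database as one forest with $N$ nodes. Its *height* $h$ is the largest number of nodes on a path from a root to a leaf. We write $D_v$ for the full subtree at $v$. Logarithms have base two.

A *matching* of a pattern into a document is an injective, label-preserving map on nodes. The pattern root may go to any node. The pattern class determines the remaining conditions.

- **Induced:** the map preserves the parent relation and the relative order of siblings.
- **Embedded:** the map preserves and reflects the ancestor relation and the left-to-right order. This definition also applies to ordered forests.
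- **Unordered:** the map preserves the parent relation.

Occurrence is decidable in polynomial time in each case [4,9,13]. Trying all subsets of nodes therefore solves each problem in time $2^NN^{O(1)}$.

For a parameter $s\ge1$, call a data node $v$ *small* if $|D_v|\le s$ and *big* otherwise. Incomparable nodes have disjoint subtrees, so
$$\text{every antichain of big nodes has at most }N/s\text{ elements.}\tag{1}$$

### 2.3 Complexity Assumptions

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH states that there is no $c<2$ such that $q$-SAT can be solved in time $O(c^n)$ for every fixed $q$ [7].

Call a CNF formula *sparse* if every clause has between one and three literals, on distinct variables, and every variable occurs at most three times. Such a formula has at most $3n$ clauses. Under ETH, satisfiability of sparse formulas has no $2^{o(n)}$-time algorithm. This follows from the sparsification lemma [8] and the standard replacement of each variable by a cycle of equivalent copies [15].

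## 3 Mining Algorithms

### 3.1 Overview of the Algorithms

Both algorithms generate patterns in order of size. They assign each pattern a key that determines its split of the database and its behavior inside larger patterns. Only the first pattern found with each key is stored. At the end they return the best of the stored patterns and the empty pattern. We assume $k\le N$, and put $k=N$ if no bound is given.

### 3.2 Induced Patterns

For a nonempty pattern $T$, let $\mathrm{Occ}(T)$ be the set of nodes to which a matching can send its root. For $v\in\mathrm{Occ}(T)$, let $\pi_T(v)$ be the least $j\ge0$ such that some matching at $v$ sends the children of the root into the first $j$ children of $v$. The partial function $\pi_T$ is the key of $T$.

Let $T\oplus U$ be the pattern obtained by attaching $U$ as a new last child subtree of the root of $T$. Directly from the definitions,
$$\pi_{T\oplus U}(v)=\min\{\,j>\pi_T(v):\text{ the }j\text{-th child of }v\text{ is in }\mathrm{Occ}(U)\,\}.\tag{2}$$
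The value is undefined if $\pi_T(v)$ is undefined or the set is empty.

> **Algorithm Induced**
>
> 1. Store the one-node pattern for each label in the database.
> 2. For $j=2,\dots,k$, consider all stored $T,U$ with $|T|+|U|=j$. Compute $\pi_{T\oplus U}$ by (2), and store $T\oplus U$ if this key is new.

**Lemma 1.** *For every nonempty pattern of size at most $k$, the algorithm stores a pattern with the same key and no larger size.*

*Proof.* We use induction on the size. Step 1 handles size one. A larger pattern has the form $T\oplus U$. Let $T'$ and $U'$ be the stored representatives of $T$ and $U$. The algorithm examines $T'\oplus U'$ in round $|T'|+|U'|\le|T|+|U|$, and by (2) it has the key of $T\oplus U$. ∎

### 3.3 Embedded Patterns

For a tree $T$, let $\mathrm{In}(T)$ be the set of nodes $v$ such that $T$ occurs in $D_v$. For a forest $F$, let $\mathrm{Below}(F)$ be the set of nodes $v$ such that $F$ occurs among the proper descendants of $v$. Both sets are closed under taking ancestors. If $\ell(F)$ is the tree with root label $\ell$ and child forest $F$, then $\mathrm{In}(\ell(F))$ consists of the nodes labeled $\ell$ in $\mathrm{Below}(F)$ and their ancestors.

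Identify data nodes with their preorder numbers, and let $\mathrm{end}(v)$ be the last node of $D_v$. Let $\rho_F(v)$ be the least value of $\mathrm{end}(u)$, where $u$ is the image of the last root of $F$ in a matching strictly below $v$. Put $\rho_F(v)=\infty$ if there is no such matching, and $\rho_\emptyset(v)=v$. Appending a tree $T$ to $F$ gives
$$\rho_{F\cdot T}(v)=\min\{\,\mathrm{end}(u):u\in\mathrm{In}(T),\ \rho_F(v)<u\le\mathrm{end}(v)\,\}.\tag{3}$$
Here $u$ need not be a root occurrence of $T$. Passing to a root occurrence inside $D_u$ keeps the inequalities and does not increase $\mathrm{end}(u)$.

Call a tree or forest *local* if it occurs in $D_v$ for some small $v$. It is then determined by a subset of $D_v$. So there are at most $N2^s$ local forests, and we can list them in advance. We use two kinds of keys.

- The *key* of a tree $T$ is $T$ itself if it is local, and $\mathrm{In}(T)$ otherwise.
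- For a node set $Z$, the *$Z$-key* of a forest $F$ is $F$ itself if it is local, and the restriction $\rho_F|_Z$ otherwise.

> **Algorithm Embedded**
>
> 1. Create an empty table of trees. For every node set $Z$ with $|Z|\le2N/s$, create a table of forests containing the empty forest.
> 2. For $j=1,\dots,k$:
>    - (a) For each label $\ell$ and each stored forest $F$ of size $j-1$, store the tree $\ell(F)$ if its key is new.
>    - (b) For each $Z$, each $F$ in table $Z$ and each stored tree $T$ with $|F|+|T|=j$, store $F\cdot T$ in table $Z$ if its $Z$-key is new.

**Lemma 2.** *For every nonempty tree of size at most $k$, the algorithm stores a tree with the same key and no larger size.*

*Proof.* We make two observations.

First, the $Z$-key of $F$ and the key of $T$ determine the $Z$-key of $F\cdot T$. This is clear if both are local. Otherwise $F\cdot T$ is not local, and (3) applies.

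Second, for every forest $F$ there is a set $Z$ with $|Z|\le2N/s$ such that, whenever $F'$ has the $Z$-key of $F$, the trees $\ell(F')$ and $\ell(F)$ have the same key. If $F$ is local, any $Z$ works. Otherwise $\mathrm{Below}(F)$ contains only big nodes. Let $Z$ consist of the lowest nodes in $\mathrm{Below}(F)$ and the highest big nodes outside it. These are two antichains, so (1) bounds $|Z|$.

Now let $F'$ have the same $Z$-key as this non-local $F$. Then $F'$ is not local, so $\mathrm{Below}(F')$ contains only big nodes. It agrees with $\mathrm{Below}(F)$ on $Z$ and is closed under ancestors, so the two sets are equal. Thus $\ell(F')$ and $\ell(F)$ are non-local trees with the same key.

We prove the lemma, together with its analogue for forests in each table, by induction on the size. At each size we treat trees first. For a tree $\ell(F)$, replace $F$ by its representative in the table given by the second observation. For a forest $F\cdot T$, replace both parts by their representatives and use the first observation. In both cases the algorithm examines the resulting object, which has the required key and no larger size. ∎

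## 4 Theoretical Analysis

### 4.1 The Case of Bounded Pattern Size

When the time is measured in terms of $k$ and must be polynomial in $N$, enumeration is optimal under SETH.

**Theorem 1.** *Fix $b\ge2$ and let $\beta=b^b/(b-1)^{b-1}$. On databases with branching at most $b$, an optimal induced pattern of size at most $k$ can be found in time $\beta^kN^{O(1)}$. Under SETH, time $\gamma^kN^{O(1)}$ is impossible for every $1<\gamma<\beta$.*

*Proof.* The infinite complete $b$-ary tree has
$$c_j=\frac{1}{(b-1)j+1}\binom{bj}{j}$$
subtrees with $j$ nodes that contain its root. These Fuss–Catalan numbers satisfy $c_j\le\beta^j$ and $c_j^{1/j}\to\beta$. Trying all subtrees of size at most $k$ at each data node gives the upper bound.

For the lower bound, choose a constant $B$ so large that $a=\lfloor\log c_B\rfloor$ satisfies $\gamma^{(B+1)/a}<2$. A *block* is a complete $b$-ary tree of height $B$. Encode the strings in $\{0,1\}^a$ by distinct $B$-node subtrees of a block that contain its root, and call these subtrees *codewords*.

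Given a $q$-CNF formula, divide its variables into $t=\lceil n/a\rceil\ge2$ groups of at most $a$ variables. Let $M$ be a full binary tree with $t$ leaves in which each leaf is replaced by a block, one for each group. Give the root a special label, and label every other node by its index among its siblings. The only positive document is $M$. The negative documents are the following pruned copies of $M$.

1. One block is replaced by a subtree that contains its root, has at most $B$ nodes and is not a codeword, or the block is deleted altogether.
2. For some clause, the blocks containing its variables are replaced by codewords that falsify it.

Put $k=t-1+tB$. Consider a consistent pattern of size at most $k$ and its image in $M$. By the first family, the image meets every block, so it contains the whole upper tree. By the same family, its part in each block is a codeword or has more than $B$ nodes. The size bound forces codewords everywhere, and by the second family they encode a satisfying assignment.

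Conversely, the pattern encoding a satisfying assignment has a unique matching into $M$, and its image lies in no negative document.

For fixed $q$ we have $N=n^{O(1)}$. So the assumed algorithm solves $q$-SAT in time $\gamma^{(B+1)n/a}n^{O(1)}$, with a base below two that does not depend on $q$. ∎

### 4.2 The Case of Unbounded Pattern Size

**Theorem 2.** *On a database with $N$ nodes and height $h$, an optimal induced pattern can be found in time $2^{O(\sqrt{N(h+\log N)})}$, with or without a size bound.*

*Proof.* The domain of $\pi_T$ determines the cost of $T$, so Algorithm Induced is correct by Lemma 1. It runs in time $K^2N^{O(1)}$, where $K$ is the number of distinct keys. We bound $K$ in three steps. The parameter $s$ is used only in the analysis.

*Occurrence sets.* Let $K_0$ be the number of distinct sets $\mathrm{Occ}(T)$. At most $N2^s$ patterns have a small root occurrence. For every other pattern, $\mathrm{Occ}(T)$ consists of big nodes. Applying (1) at each depth shows that there are at most $Nh/s$ big nodes. Hence
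$$K_0\le N2^s+2^{Nh/s}.$$

*Wide nodes.* For each non-leaf $v$, fix a child $v^*$ with the largest subtree, and put $\mathrm{side}(v)=D_v\setminus D_{v^*}$. For a leaf, put $\mathrm{side}(v)=\{v\}$. Call $v$ *wide* if $|\mathrm{side}(v)|>s$. Every wide node is big.

By (1), the forest of big nodes has at most $N/s$ leaves, so at most $N/s$ nodes have two or more big children. If a wide node $v$ has at most one big child, then $\mathrm{side}(v)$ consists of $v$ and small subtrees attached to $v$. These sets are pairwise disjoint, so there are at most $N/s$ such nodes. In total, at most $2N/s$ nodes are wide.

*Keys.* At most $(N+1)^{2N/s}$ keys are defined only on wide nodes. Suppose instead that $T$ matches at a node $v$ that is not wide. The image consists of a subset of $\mathrm{side}(v)$ and possibly the image of one child subtree $U$, matched at $v^*$. By (2), the entire function $\pi_T$ depends on $U$ only through $\mathrm{Occ}(U)$. So $\pi_T$ is determined by $v$, the subset, and either $\mathrm{Occ}(U)$ or the absence of $U$. Therefore
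$$K\le(N+1)^{2N/s}+N2^s(K_0+1).$$
Taking $s=\lceil\sqrt{N(h+\log N)}\rceil$ gives $\log K=O(s)$. ∎

**Theorem 3.** *On a database with $N$ nodes and any height, an optimal embedded pattern can be found in time $2^{O(\sqrt{N\log N})}$, with or without a size bound.*

*Proof.* The key of a tree determines its cost, so Algorithm Embedded is correct by Lemma 2. For a non-local tree, $\mathrm{In}(T)$ is determined by its lowest nodes, which form an antichain of big nodes. Hence the tree table has at most $N2^s+(N+1)^{N/s}$ entries. There are at most $(N+1)^{2N/s}$ forest tables, each with at most $N2^s+(N+1)^{2N/s}$ entries. The running time is polynomial in these quantities. Take $s=\lceil\sqrt{N\log N}\rceil$. ∎

## 5 Lower Bounds for Unbounded Pattern Size

Call a polynomial-time computable integer function $h(N)$ *admissible* if, for all large $N$,
$$2\le h(N)\le N/\log^4N\qquad\text{and}\qquad h(N)\le h(N+1)\le h(N)+1.$$

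**Theorem 4.** *Assume ETH. No algorithm decides whether the optimal cost is zero within any of the following time bounds:*

1. *$2^{o(\sqrt{N(h(N)+\log N)})}$ for induced patterns on data of height at most $h(N)$, where $h$ is any admissible function;*
2. *$2^{o(\sqrt{N\log N})}$ for embedded patterns on data of height two;*
3. *$2^{o(N)}$ for unordered patterns on five documents of height at most three over an unbounded alphabet.*

*Parts 1 and 2 hold with thirteen labels.*

We give three polynomial-time reductions and then combine them. Each starts from a sparse formula $\varphi$ with $n$ variables, where $n$ is large.

### 5.1 Using a Sibling Position as a Stack

**Lemma 3.** *From $\varphi$ one can construct an integer $t$ and $O(n/\log n)$ strings of length $O(n)$ over twelve letters, two negative and the rest positive, such that the following are equivalent:*

- *(a) $\varphi$ is satisfiable;*
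- *(b) the positive strings have a common subsequence of length $4t$;*
- *(c) some string is a subsequence of every positive string and of neither negative string.*

*Proof.* Put $z=\lfloor(\log n)/4\rfloor$ and $w=2^z$.

**Step 1: grouping the occurrences.** Divide the variables evenly among zones $X_1,\dots,X_z$. Each zone accounts for at most $E=3\lceil n/z\rceil$ occurrences. We assign the clauses one at a time to zones $Y_1,\dots,Y_z$. An occurrence has *type* $(i,j)$ if its variable is in $X_i$ and its clause is in $Y_j$.

Call a type *full* if it already has at least $4E/z$ occurrences. For each $i$, at most $z/4$ types $(i,j)$ are full. A clause has at most three variables, so it can always be placed without adding to a full type. In the end, each type has at most $4E/z+3=O(n/z^2)$ occurrences, and each zone has $O(n/z)$ members.

A *chain* is a sequence of occurrences whose types strictly increase in both coordinates. It has length at most $z$. The occurrences with a given difference $j-i$ can be partitioned into $O(n/z^2)$ chains, each taking at most one occurrence of each type. There are $2z-1$ differences, so $O(n/z)$ chains cover all occurrences.

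**Step 2: templates and tapes.** Let $\Gamma=\{0,1\}^3\cup\{\mathtt a,\mathtt c,\diamond\}$, and call the triples *data letters*. A *template* is a sequence of nonempty subsets of $\Gamma$. An *instance* of it is a word that chooses one letter from each set.

Our template has one position for each variable, with the set $\{000,111\}$. It has one position for each clause, with the set of triples that satisfy the clause when read as values of its variables. Surplus coordinates are ignored. Each occurrence thus has two bits, one at its variable and one at its clause. The formula is satisfiable exactly when some instance makes the two bits equal for every occurrence.

A *tape* is a sequence of subsets of $\Gamma$, called *cells*, all containing $\diamond$. A pointer counts the cells passed so far. Reading a letter moves the pointer just past the next cell that contains it. The tape *accepts* a word if reading it from pointer zero never runs off the end. We will check each chain with two tapes.

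Choose $r=\Theta(\sqrt{n/z})$ so that every zone has at most $r^2$ members, and put $p=3r+2$. Then $p>w+1$. We build tapes from *periods* of $p$ cells. For $y,y'\in\{0,\dots,w\}$, say that a word *maps $y$ to $y'$* on a tape $R$ if it moves the pointer from $yp$ to $|R|-(w-y')p$. If $R$ is followed by another tape of length at least $wp$, then reading $\diamond^{wp}$ brings the pointer to position $y'p$ of that tape. These maps therefore compose.

**Step 3: two gadgets.**

*Adding one bit.* Pad a zone with dummy positions, each with the set $\{000\}$, and call its positions $d_{i,j}$ for $1\le i,j\le r$. The template of the zone consists of $r$ segments, of which the $i$-th is
$$\diamond^{i-1}\,\mathtt a\,\diamond^{r-i}\;d_{i,1}\diamond d_{i,2}\diamond\cdots d_{i,r}\diamond\;\mathtt c .$$
Fix a position $(i,j)$ and a set $A$ of data letters. Define a period in which cell $p$ is $\Gamma$ and all other cells are $\Gamma\setminus\{\mathtt c\}$, with two changes: remove $\mathtt a$ from cell $i$, and remove $A$ from cell $r+2j$. Read a segment from the start of a period.

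- In a segment other than the $i$-th, both modified cells receive $\diamond$. The first $3r$ letters use the first $3r$ cells, and $\mathtt c$ uses cell $p$.
- In the $i$-th segment, $\mathtt a$ is delayed by one cell, so $d_{i,j}$ arrives at cell $r+2j$. If $d_{i,j}\notin A$, then $\mathtt c$ still uses cell $p$.
- If instead $d_{i,j}\in A$, there is a second delay. The last $\diamond$ uses cell $p$, and $\mathtt c$ moves to the end of the next period.

So on a tape of $r+w$ such periods, the zone maps $y$ to $y+[d_{i,j}\in A]$ whenever this value is at most $w$.

*Applying a monotone function.* Let $f:\{0,\dots,w\}\to\{0,\dots,w\}$ be nondecreasing. Take a tape with two halves, each consisting of periods numbered $0,\dots,w$. In the first half, $\mathtt a$ lies only in the first cell of each period, and $\mathtt c$ is absent. In period $v$ of the second half, $\mathtt a$ lies exactly in the first $|f^{-1}(v)|<p$ cells, and $\mathtt c$ lies only in the last cell.

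Read $\mathtt a^{w+2}\mathtt c$ from pointer $yp$. The first half absorbs $w+1-y$ letters. The last $\mathtt a$ therefore uses the $(y+1)$-st cell containing $\mathtt a$ in the second half. By monotonicity this cell is in period $f(y)$, and $\mathtt c$ moves to the end of that period. So the word maps $y$ to $f(y)$.

In both gadgets, the choice of $(i,j)$, $A$ or $f$ affects only the tape. Different tapes can thus perform different computations on the same word.

**Step 4: checking a chain.** The full template lists the zones in the order $X_1,\dots,X_z,Y_z,\dots,Y_1$, each followed by $\diamond^{wp}\mathtt a^{w+2}\mathtt c\,\diamond^{wp}$. By concatenating gadgets, a tape can start from $y=0$ and, for each zone, add one chosen bit and then apply a chosen monotone function. Because of the last $\diamond^{wp}$, the tape accepts exactly when the final value is zero. The template and each such tape have length $O(z(r+w)p)=O(n)$.

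Fix a chain of length $q$. Let $u_1,\dots,u_q$ be its bits at the variables and $v_1,\dots,v_q$ its bits at the clauses. They appear in distinct zones, in the order $u_1,\dots,u_q,v_q,\dots,v_1$. Put
$$U=\sum_i u_i2^{q-i},\qquad V=\sum_i v_i2^{q-i}.$$
In zones that the chain does not use, take $A=\emptyset$ and the identity function. At $u_i$, add $u_i$, and then apply $y\mapsto\min(2y,w)$ if $i<q$ and the identity if $i=q$. This produces $U$. At $v_i$, add $1-v_i$ and apply $y\mapsto\lfloor y/2\rfloor$. No value exceeds $2^q\le w$, and the final value is
$$\left\lfloor\frac{U+2^q-1-V}{2^q}\right\rfloor .$$
This is zero exactly when $U\le V$. A second tape, with all bits complemented, checks $U\ge V$. Together they check $u_i=v_i$ for every $i$. We obtain $O(n/z)$ tapes that accept a common instance if and only if $\varphi$ is satisfiable.

**Step 5: ordinary strings.** Order $\Gamma$ and add a letter $\#$. Encode a sequence of sets by listing each set in increasing order, followed by $\#^3$. For a word $x$, put $\hat x=x_1\#^3x_2\#^3\cdots$. Greedy subsequence matching shows that a tape accepts $x$ exactly when $\hat x$ is a subsequence of its encoding.

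Let $t$ be the length of the template, let $F$ be its encoding, and let $F'$ be its encoding with every set in decreasing order. The positive strings are $F$, $F'$ and the encoded tapes. Writing $\Gamma$ also for the increasing list of all its letters, the negative strings are
$$G_1=(\Gamma\#)^{3t-1},\qquad G_2=(\#^6\Gamma)^{t-1}\#^6 .$$
For an instance $x$, the string $\hat x$ has length $4t$ and is a subsequence of $F$ and $F'$. It has too many symbols $\#$ for $G_1$. It needs $t$ separate copies of $\Gamma$, so it is not a subsequence of $G_2$. Thus (a) implies (b) and (c). For the converses, it suffices to show that a string $S$ as in (b) or (c) equals $\hat x$ for an instance $x$.

In case (b), suppose that $S$ has $3t-d$ symbols $\#$. Its other letters form at most $t$ maximal runs. Two adjacent letters of a run cannot come from a single set in both $F$ and $F'$, since the orders are opposite. So a whole separator $\#^3$ is skipped between them in $F$ or in $F'$. Each of these two strings has at most $d/3$ skipped separators. Hence
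$$4t=|S|\le 3t-d+t+2d/3 .$$
This forces $d=0$, and each set contributes exactly one letter.

In case (c), deleting any one $\#$ from $F$ gives a subsequence of $G_1$. So $S$ contains all $3t$ symbols $\#$. The opposite orders then allow at most one letter from each set. If some set contributed nothing, $S$ would be a subsequence of some $\hat x$ with one letter of $x$ deleted, and hence of $G_2$. ∎

**Corollary 1.** *A longest common subsequence of any number of strings of total length $N$ can be found in time $2^{O(\sqrt{N\log N})}$. Under ETH, time $2^{o(\sqrt{N\log N})}$ is impossible, even over twelve letters.*

*Proof.* If some string has length at most $s=\sqrt{N\log N}$, try all its subsequences. Otherwise there are at most $N/s$ strings, and the standard dynamic program takes time $N^{O(N/s)}$. The lower bound follows from Lemma 3, where $N=O(n^2/\log n)$ and so $\sqrt{N\log N}=O(n)$. ∎

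### 5.2 Testing a Clause at Each Depth

**Lemma 4.** *Let $2\le H\le n^{O(1)}$ and $\lambda=\lceil\log H\rceil$. From $\varphi$ one can construct a database with six labels, height at most $2H+3$ and*
$$O(n^2/H+n\lambda^2+H\lambda^3)$$
*nodes that has a consistent induced pattern if and only if $\varphi$ is satisfiable.*

*Proof.* Put $g=\lceil n/(H\lambda)\rceil$. After adding dummy variables, divide the variables into groups $(i,q)$ of size $\lambda$, where $0\le i<H$ and $1\le q\le g$. We identify $i$ with its $\lambda$-bit representation.

A *cube* is a set $Q_1\times\dots\times Q_{2\lambda}$ with $Q_j\subseteq\{0,1\}$. We represent it by a node labeled $\mathsf A$ with $2\lambda$ children labeled $\mathsf C$. The $j$-th of them has the elements of $Q_j$ as leaf children, in increasing order.

A *ladder* of length $L$ has a downward path of nodes labeled $\mathsf S$, numbered $0,\dots,L-1$. Each path node has $g$ children labeled $\mathsf G$, followed by the next path node if there is one. The $q$-th $\mathsf G$-child of path node $i$ is *slot* $(i,q)$. Its children are a list of cubes.

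For an assignment $x$, let $x_{i,q}$ be its values on group $(i,q)$. Let $T_x$ be the ladder of length $H$ whose slot $(i,q)$ holds the single point $(i,x_{i,q})$. A matching of $T_x$ into a ladder shifts the path by some $r$, and the sibling order fixes the correspondence of slots and of coordinates. Hence
$$T_x\text{ matches at shift }r\iff\text{each }(i,x_{i,q})\text{ lies in a cube of slot }(i+r,q).\tag{4}$$
Our negative ladders have length $2H-1$, so the possible shifts are $0,\dots,H-1$.

*Forcing an assignment.* There are two positive documents. The first, $F$, is the ladder of length $H$ whose slot $(i,q)$ holds the cube $\{i\}\times\{0,1\}^\lambda$. The second, $F'$, is $F$ with the leaves under each $\mathsf C$-node reversed. Every $T_x$ occurs in both.

For each $q\le g$ and $j\le2\lambda$, add a negative ladder with the full cube in every slot, except that $Q_j=\emptyset$ in slot $(H-1,q)$. No $T_x$ occurs in it, because every shift covers path node $H-1$.

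Now fix a matching of a consistent pattern into $F$. If it used no leaf of coordinate $j$ in slot $(i,q)$, shifting it by $H-1-i$ would give a matching into the negative ladder for $(q,j)$. So it uses a leaf below every $\mathsf C$-node. Being connected, it contains every inner node of $F$. Its matching into $F'$ must then send each inner node to the corresponding one. The opposite leaf orders allow only one leaf per coordinate, so the pattern is some $T_x$.

*Checking the clauses.* Divide the clauses into batches $C_0,\dots,C_{H-1}$, repeating clauses to fill the last batch. For each batch we add one negative ladder.

Call $i$ *active* in slot $(j,q)$ if $0\le i<H$, $0\le j-i<H$, and $C_{j-i}$ has a variable in group $(i,q)$. The cubes in slot $(j,q)$ cover exactly the following points $(i,y)\in\{0,1\}^\lambda\times\{0,1\}^\lambda$:

- all points for which $i$ is not active;
- for active $i$, those for which $y$ falsifies every literal of $C_{j-i}$ belonging to group $(i,q)$.

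By (4), $T_x$ matches this ladder at shift $r$ exactly when $x$ falsifies $C_r$. Therefore $T_x$ is consistent exactly when $x$ satisfies $\varphi$.

*Size.* Suppose that a slot has $u$ active values. Each of them needs one cube. The other values of $i$ are covered by at most $1+u\lambda$ cubes, one for each shortest binary prefix that no active value extends. Each clause accounts for at most three active values, so the numbers $u$ sum to at most $3H$ over a ladder. Every document thus has $O(Hg\lambda+H\lambda^2)=O(n+H\lambda^2)$ nodes. There are $O(g\lambda+n/H)=O(n/H+\lambda)$ documents, and multiplying gives the stated size. The height is at most $(2H-1)+4$. ∎

### 5.3 Dropping the Sibling Order

**Lemma 5.** *From $\varphi$ one can construct five documents of height at most three and total size $O(n)$ that have a consistent unordered pattern if and only if $\varphi$ is satisfiable.*

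*Proof.* Give each literal occurrence its own label, and regard the clauses $C_1,\dots,C_m$, with $m\ge2$, as disjoint sets of labels. Represent a list of sets by a root labeled $\mathsf R$ with one child labeled $\mathsf S$ for each set. The elements of the set are the leaves below that child.

Join two occurrences if they are complementary. Each variable occurs at most three times, so the resulting edges split into two classes, each consisting of disjoint edges. One positive document is $(C_1,\dots,C_m)$. For each class, a further positive document lists its edges and the singletons that they leave uncovered. Besides the one-node document of Section 2.1, the only negative document is
$$(C_1\cup C_2,\ C_2\cup C_3,\ \dots,\ C_{m-1}\cup C_m,\ \emptyset).$$

Given a satisfying assignment, choose one true occurrence from each clause. The list of these $m$ singletons occurs in all three positive documents. It does not occur in the negative one, which has only $m-1$ nonempty sets.

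Conversely, replacing any $C_j$ by $\emptyset$ in the first document gives a tree that occurs in the negative document. So a consistent pattern has $m$ children below its root, each with a leaf from a different clause. Choose one leaf below each child. If two chosen leaves were complementary, their distinct parents would have the same image in one of the other positive documents, which is impossible. The chosen literals therefore extend to a satisfying assignment. ∎

### 5.4 Proof of Theorem 4

Part 3 is immediate from Lemma 5.

For part 2, turn each string of Lemma 3 into a tree by attaching its letters to a root with a thirteenth label. On such trees, induced and embedded matchings coincide. Patterns with at most one node are not consistent, since the tree of $G_2$ contains every label. Any larger pattern that occurs is a root with a string of leaves. By (c), a consistent pattern exists exactly when $\varphi$ is satisfiable. The database has $O(n^2/\log n)$ nodes, which proves part 2.

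For part 1, fix a large constant $C$. Let $N$ be the least sufficiently large integer with
$$N(h(N)+\log N)\ge Cn^2,$$
and write $h=h(N)$. By minimality and admissibility, $N(h+\log N)=O(n^2)$. We encode $\varphi$ in a database with at most $N$ nodes and height at most $h$.

If $h\le\log N$, then $N\ge Cn^2/(6\log n)$ for large $n$, and the database from part 2 fits.

Otherwise $n^2\le2Nh/C$, and we apply Lemma 4 with $H=\lfloor(h-3)/2\rfloor$. Since $\lambda\le\log N$ and $h\le N/\log^4N$,
$$n^2/H=O(N/C),\qquad n\lambda^2\le N\sqrt{2/C},\qquad H\lambda^3\le N/\log N .$$
So this database fits when $C$ and $n$ are large.

Finally, pad the database to exactly $N$ nodes with copies of the one-node negative document. An algorithm with the running time in part 1 would now decide $\varphi$ in time $2^{o(n)}$, contradicting ETH. ∎

## 6 Conclusion

We showed that optimal ordered tree patterns of unrestricted size can be found in subexponential time, at every height for embedded patterns and at height $o(N)$ for induced patterns. Under ETH, the exponents are optimal for embedded patterns and, up to height $N/\log^4N$, for induced patterns. Under the same hypothesis, no subexponential algorithm exists for unordered patterns over an unbounded alphabet.

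Two questions remain. For induced patterns on data of unrestricted height, Theorem 4 excludes only time $2^{o(N/\log^2N)}$, while the upper bound is $2^{O(N)}$. Our algorithms also store all their keys, and we do not know whether the same running times are possible in polynomial space.
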